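# The Worst-Case Communication Delay Margin of the DGP-C Load Coordination Algorithm with Quadratic Disutilities

Claude

*Autonomous unpublished manuscript*

*Abstract*—The DGP-C algorithm lets loads correct a demand-supply imbalance by combining local frequency measurements with gradients received from neighbors. For quadratic disutilities without saturation, Brooks, Trevizan, Barooah and Bretas showed that it is stable exactly when $\gamma\bar\lambda<2$, where $\gamma$ is the step size and $\bar\lambda$ is an eigenvalue determined by the network. Their simulations indicated robustness to communication delay. We determine how much of this bound survives, in the same linear model, when the neighbors' gradients are $\tau\ge1$ samples old and each agent's own gradient is current. No fixed fraction of it survives, even for $\tau=1$. Over connected, unweighted, undirected networks of $n$ agents, the worst-case threshold for $\gamma\bar\lambda\tau$ is $(\pi\sqrt2+o(1))/\sqrt{\ln n}$, uniformly in $\tau$. We prove this by constructing unstable networks and giving a matching explicit stability condition. We also show that, on long enough line graphs, arbitrarily small differences between the disutilities can cause instability at every step size once the delay is large enough.

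## NOMENCLATURE

| | |
|---|---|
| DGP | Distributed Gradient Projection |
| DGP-C | DGP with a constant step size |
| $\mathrm j$ | Imaginary unit |
| $(t)_+$ | $\max\{t,0\}$ |

## I. INTRODUCTION

Flexible loads can help a power grid recover from a contingency. The size of the imbalance can be inferred anywhere from the grid frequency, while messages between loads serve to share the correction at least cost. The DGP algorithm of Brooks and Barooah [1] uses both sources of information. Cherukuri and Cortés [2] studied a continuous-time law with the same structure.

Brooks, Trevizan, Barooah and Bretas [3] analyzed the constant-step version, DGP-C. For quadratic disutilities, with no saturation and no delay, they obtained the exact stability condition $\gamma\bar\lambda<2$. They examined delay by simulation and found the algorithm robust to it. One might expect this to hold in general, since consensus dynamics tolerate any constant delay that affects only the neighbors' values [4].

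Delay is known to harm or destabilize other dispatch algorithms [5], [6]. Existing guarantees take several forms. Schiffer, Dörfler and Fridman [7] give sufficient matrix inequalities for distributed averaging control on a given network. Li, Watson and Lestas [8] redesign a primal-dual controller to be stable for all constant delays. Doostmohammadian and Pequito [9] pair each delayed message with an equally old local value, which conserves total demand. These works do not give the worst-case delay margin of DGP-C, and we know of no earlier determination of even its order.

In this paper we find that margin, including its leading constant, in the linear model of [3] with a common constant delay on the neighbors' gradients. The threshold $2$ must be replaced by
$$\frac{\pi\sqrt2+o(1)}{\tau\sqrt{\ln n}}.$$
Thus a one-sample delay can destabilize DGP-C at an arbitrarily small fraction of the step size allowed in [3]. Conversely, a margin independent of $n$ holds whenever the average degree or the spread of the curvatures is bounded.

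Two ideas have precedents in the study of Markov chains. Norris, Peres and Zhai [10] exhibit graphs on which a hitting time has relative fluctuations of order $1/\sqrt{\ln n}$, and our construction exploits the same kind of concentration. Our stability proof tests a Laplacian equation against a nonlinear function of its solution, as in the $L^p$ sector estimate of Liskevich and Perelmuter [11]. We build a different test function to obtain the sharp constant.

A second contribution concerns large delays on a fixed network. We give a simple condition on a bipartite network under which every step size fails for all long enough delays. The condition can hold on the 19-agent line used in [3], with disutilities in the range used there.

Section II describes the delayed algorithm. Section III determines the margin, Section IV treats large delays, and Section V concludes.

## II. ALGORITHM DESCRIPTION

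### A. Problem Formulation

Each of $n\ge2$ agents chooses a demand change $x_i\in\Omega_i$. Together they seek to minimize $\sum_i f_i(x_i)$ subject to $\sum_i x_i=g$, where $g$ is the disturbance. They communicate over a graph $\mathcal G$ with adjacency matrix $A$, degrees $d_i$ and average degree $\bar d$. Let $D=\operatorname{diag}(d_i)$ and $L=D-A$.

We use the setting of [3, Proposition 1] and add a delay.

**Assumption 1.**

1. $\mathcal G$ is connected, undirected, unweighted and simple.
2. $\Omega_i=\mathbb R$ and $f_i'(x_i)=q_ix_i$ with $q_i>0$.
3. Each agent's estimate of $g-\mathbf 1^T\mathbf x[k]$ has an error $\epsilon_i[k]$ that is a martingale difference sequence.
4. Each agent uses its own current gradient and its neighbors' gradients from $\tau$ samples earlier.

The last item is our formalization of the experiment in [3, Section IV-E], where the neighbors' gradients are delayed and the frequency measurement is not.

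### B. The DGP-C Algorithm with Delay

With $Q=\operatorname{diag}(q_i)$, a gain $c>0$ and a step size $\gamma>0$, the update is
$$\mathbf x[k+1]=\mathbf x[k]+\gamma c\big(AQ\mathbf x[k-\tau]-DQ\mathbf x[k]\big)+\gamma\big(g-\mathbf 1^T\mathbf x[k]\big)\mathbf 1+\gamma\boldsymbol\epsilon[k].\tag{1}$$
The mean of $\mathbf x[k]$ obeys (1) without noise, and the optimum is a fixed point of that recursion. The nonzero *characteristic roots* are the zeros of $\det P(\zeta)$, where
$$P(\zeta)=(\zeta-1)I+\gamma c\,(D-\zeta^{-\tau}A)Q+\gamma\mathbf 1\mathbf 1^T.$$
We call (1) *stable* if every root has $|\zeta|<1$, and *exponentially unstable* if some root has $|\zeta|>1$. The point $\zeta=1$ is never a root. Indeed, $P(1)\mathbf x=0$ forces $\mathbf 1^T\mathbf x=0$ and $Q\mathbf x\in\operatorname{span}\{\mathbf 1\}$, so $\mathbf x=0$.

A *network* is a triple $(\mathcal G,Q,c)$. Let $\bar\lambda$ be the largest eigenvalue of $cLQ+\mathbf 1\mathbf 1^T$. This matrix acts as $cLQ$ on the invariant subspace $\{\mathbf 1^T\mathbf x=0\}$ and as $n$ on the quotient, so
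$$\bar\lambda=\max\{n,\ c\lambda_{\max}(Q^{1/2}LQ^{1/2})\}.\tag{2}$$
Define
$$b=\gamma n,\qquad m_i=\frac1{\gamma cq_i},\qquad a_i=\frac{d_i}{m_i},\qquad \alpha=\max_i a_i=\gamma c\max_i d_iq_i,$$
and $M=\operatorname{diag}(m_i)$. The diagonal entries of $Q^{1/2}LQ^{1/2}$ are $d_iq_i$, so (2) gives
$$\max\{\alpha,b\}\le\gamma\bar\lambda.\tag{3}$$

## III. DELAY MARGIN OF THE DGP-C ALGORITHM

### A. The worst-case threshold

Let $\Theta_n(\tau)$ be the infimum of $\gamma\bar\lambda$ over all $n$-agent networks and step sizes for which (1) is not stable. By [3, Proposition 1], $\Theta_n(0)=2$.

**Theorem 1.** *Under Assumption 1,*
$$\lim_{n\to\infty}\ \sup_{\tau\ge1}\ \Big|\tau\,\Theta_n(\tau)\sqrt{\ln n}-\pi\sqrt2\Big|=0.$$

*Proof.* Theorem 2 below, with (3) and $h\le n$, gives $\tau\Theta_n(\tau)\ge\big(25+\sqrt{\ln n}/(\pi\sqrt2)\big)^{-1}$. For each $K>\pi\sqrt2$, Theorem 3 gives $\tau\Theta_n(\tau)\le K/\sqrt{\ln n}$ for all $n\ge n_0(K)$ and all $\tau\ge1$. ∎

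Both bounds start from a scalar form of the characteristic equation. Put
$$Z(\zeta)=(\zeta-1)M+D-\zeta^{-\tau}A.$$

**Lemma 1.** *Let $\alpha<1$, $|\zeta|\ge1$ and $\zeta\ne1$. Then $Z(\zeta)$ is invertible, and every $\mathbf y\in\mathbb C^n$ satisfies*
$$\sum_i d_i|y_i|\Big(\Big|1+\frac{\zeta-1}{a_i}\Big|-1\Big)\le\|Z(\zeta)\mathbf y\|_1.\tag{4}$$
*Moreover, $\zeta$ is a characteristic root if and only if*
$$\Phi(\zeta)=1+\frac{\zeta-1}{b},\qquad\text{where}\quad\Phi(\zeta):=\frac{1-\zeta^{-\tau}}{n}\,\mathbf d^TZ(\zeta)^{-1}\mathbf 1.\tag{5}$$

*Proof.* Row $i$ gives $d_i|1+(\zeta-1)/a_i|\,|y_i|\le|(Z\mathbf y)_i|+\sum_{i'}A_{ii'}|y_{i'}|$. Summing over $i$ yields (4). The factors in parentheses in (4) are positive, because $|\zeta-(1-a_i)|>a_i$. Hence $Z$ is invertible.

Now let $\mathbf y=Z^{-1}\mathbf 1/n$. Since $PM=Z+\gamma\mathbf 1\mathbf m^T$, the point $\zeta$ is a root if and only if $1+b\,\mathbf m^T\mathbf y=0$. Summing the rows of $Z\mathbf y=\mathbf 1/n$ gives $(\zeta-1)\mathbf m^T\mathbf y+\Phi(\zeta)=1$, and (5) follows. ∎

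We will also use the identity
$$\zeta^\tau Z(\zeta)=L+\Xi,\qquad \Xi=\operatorname{diag}(\xi_i),\quad \xi_i=\zeta^\tau(\zeta-1)m_i+(\zeta^\tau-1)d_i.\tag{6}$$

### B. A sufficient condition for stability

Define the heterogeneity index
$$h=\max\Big\{1,\ \frac{\bar d\,q_{\max}}{\max_i d_iq_i}\Big\}.$$
Considering an agent of largest curvature shows that $h\le\bar d/d_{\min}\le n$. Considering an agent of largest degree shows that $h\le q_{\max}/q_{\min}$.

**Theorem 2.** *Let Assumption 1 hold with $\tau\ge1$. If $\gamma n\le1$ and*
$$\alpha\tau\le\Big(25+\frac{\sqrt{\ln h}}{\pi\sqrt2}\Big)^{-1},\tag{7}$$
*then (1) is stable.*

The number 25 has not been optimized. The proof needs a monotone map of the plane with a prescribed angular component and a small radial component. We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle y,y'\rangle=\operatorname{Re}(\bar yy')$.

**Lemma 2.** *Let $0<r_0<r_1$, $\delta\ge0$ and $T=1/\pi+\delta$. Let $\chi(r)$ equal $r/r_0$ on $[0,r_0]$, $1$ on $[r_0,r_1]$, and $r/r_1$ on $[r_1,\infty)$. There is a real function $U(r,\varphi)$ with*
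$$|U|\le3+T\sqrt{\tfrac12\ln(r_1/r_0)}$$
*such that the map*
$$\psi(re^{\mathrm j\varphi})=\chi(r)\Big(U(r,\varphi)+\mathrm j\big((\cos\varphi)_++\delta\big)\Big)e^{\mathrm j\varphi}$$
*satisfies $\langle\psi(y)-\psi(y'),y-y'\rangle\ge0$ for all $y,y'\in\mathbb C$.*

*Proof.* Put $V(\varphi)=(\cos\varphi)_++\delta$. Let $B$ be the $2\pi$-periodic function equal to $\sin\varphi-\varphi/\pi$ on $[-\pi/2,\pi/2]$ and to $1-\varphi/\pi$ on $[\pi/2,3\pi/2]$. It is continuous, and wherever $\cos\varphi\ne0$,
$$|B|\le1,\qquad|B'|\le1,\qquad|B+V'|\le\tfrac12,\qquad B'-V=-T.$$
Let $R(r)=2+T\sqrt{\tfrac12\ln(r/r_0)}$ on $[r_0,r_1]$, extended continuously by constants on both sides. Take $U=R(r)+B(\varphi)$, which satisfies the stated bound.

Consider any field $(\psi_1+\mathrm j\psi_2)e^{\mathrm j\varphi}$ with real $\psi_1,\psi_2$. In the frame $(e^{\mathrm j\varphi},\mathrm je^{\mathrm j\varphi})$, the symmetric part of its Jacobian, multiplied by $r$, has diagonal entries $r\partial_r\psi_1$ and $\psi_1+\partial_\varphi\psi_2$. Its off-diagonal entry is $(r\partial_r\psi_2+\partial_\varphi\psi_1-\psi_2)/2$. For our field this matrix is
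$$\begin{pmatrix}rR'&-T/2\\-T/2&R+B+V'\end{pmatrix}\quad\text{or}\quad\chi\begin{pmatrix}R+B&B'/2\\B'/2&R+B+V'\end{pmatrix},$$
according to whether $r$ lies inside or outside $[r_0,r_1]$. The first is positive semidefinite because $R'>0$ and $rR'(R-2)=T^2/4$. The second is positive semidefinite by diagonal dominance.

The map $\psi$ is continuous, and it is smooth off two circles and the imaginary axis. A segment not contained in that axis meets this exceptional set in finitely many points. Along such a segment, $t\mapsto\langle\psi(y'+t(y-y')),y-y'\rangle$ is therefore nondecreasing. The remaining segments follow by continuity. ∎

*Proof of Theorem 2.* Put $\Lambda=\sqrt{\ln h}/(\pi\sqrt2)$ and $\mu=1/(\Lambda+25)$, so that $\alpha\le\alpha\tau\le\mu\le1/25$. We claim that
$$|\Phi(e^{\mathrm j\omega})|\le1-\mu\qquad(0<\omega\le\pi).\tag{8}$$
Write $\zeta=e^{\mathrm j\omega}$, $w=|\zeta-1|=2\sin(\omega/2)$ and $\mathbf y=Z^{-1}\mathbf 1/n$. Then $|\Phi|\le\tau w|\mathbf d^T\mathbf y|$.

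*a) The case $w\ge3\alpha\mu$.* Let $t=\sqrt{1-\alpha}\,w/\alpha$. We have
$$|1+(\zeta-1)/a_i|^2=1+(1-a_i)w^2/a_i^2\ge1+t^2.$$
Since $(\sqrt{1+t^2}-1)^{-1}\le1/t+2/t^2$, inequality (4) gives
$$|\Phi|\le\frac{\alpha\tau(1+2\alpha/w)}{1-\alpha}\le\frac{\mu+2/3}{1-\mu}<1-\mu.$$

*b) The case $w<3\alpha\mu$.* Here $\omega\le1.01w$. Hence $\theta:=\omega(\tau+\frac12)\le4.6\mu^2$ and $\tan\theta\le5\mu^2$. From (6),
$$\xi_i=\mathrm jw\Big(m_ie^{\mathrm j\omega(\tau+1/2)}+d_i\sum_{k=0}^{\tau-1}e^{\mathrm j\omega(k+1/2)}\Big)=\rho_i(\mathrm j-t_i),$$
where $\rho_i\ge wm_i\cos\theta$ and $0\le t_i\le5\mu^2$. Multiply $\mathbf y$ by a complex number of modulus one so that $\mathbf d^T\mathbf y\ge0$. Then
$$(L\mathbf y)_i+\xi_iy_i=v\quad\text{for all }i,\qquad|v|=1/n.\tag{9}$$

Choose the parameters of Lemma 2 as
$$r_0=\frac{\alpha}{wn\bar d},\qquad r_1=\frac{2hr_0}{\mu},\qquad\delta=5\mu.$$
Then $\frac12\ln(r_1/r_0)=\pi^2\Lambda^2+\frac12\ln(2\Lambda+50)\le\pi^2(\Lambda+1)^2$, so
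$$|U|\le3+(1+5\pi\mu)(\Lambda+1)\le\Lambda+20.$$
In particular, $|U|t_i\le\delta$ and $|\psi(y)|\le(\Lambda+22)(1+|y|/r_1)$.

Let $Y=\frac1n\sum_i|y_i|$. Multiplying (9) by $\bar y_i$, summing and taking imaginary parts gives $\sum_i\rho_i|y_i|^2\le Y$. By the Cauchy–Schwarz inequality,
$$Y\le\frac1{nw\,m_{\min}\cos\theta}\le\frac{hr_0}{\cos\theta}=\frac{\mu r_1}{2\cos\theta}.$$

Now take the inner product of (9) with $\psi(y_i)$ and sum over $i$. The Laplacian contributes the sum of $\langle\psi(y_i)-\psi(y_{i'}),y_i-y_{i'}\rangle$ over all edges, which is nonnegative. For $y_i=re^{\mathrm j\varphi}$,
$$\langle\psi(y_i),\xi_iy_i\rangle=\rho_i\chi(r)\,r\big((\cos\varphi)_++\delta-t_iU\big)\ge\rho_i\chi(r)(\operatorname{Re}y_i)_+.$$
Consequently,
$$\sum_i\rho_i\chi(|y_i|)(\operatorname{Re}y_i)_+\le\frac1n\sum_i|\psi(y_i)|\le(\Lambda+22)\Big(1+\frac{\mu}{2\cos\theta}\Big).\tag{10}$$

Finally, we have $\operatorname{Re}y_i\le r_0+\chi(|y_i|)(\operatorname{Re}y_i)_+$, $\tau wd_i\le\mu\rho_i/\cos\theta$ and $\tau wr_0\sum_id_i=\alpha\tau\le\mu$. With (10), these give
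$$|\Phi|\le\mu+\frac{\mu(\Lambda+22)}{\cos\theta}\Big(1+\frac{\mu}{2\cos\theta}\Big)\le\mu+\mu(\Lambda+22)(1+\mu)\le\mu(\Lambda+24)=1-\mu.$$
This proves (8). By conjugation, the bound also holds on the lower half of the circle.

The function $\Phi$ is rational and vanishes at infinity. By Lemma 1, its only possible pole in $|\zeta|\ge1$ is at $\zeta=1$, and (8) excludes that pole. The maximum modulus principle gives $|\Phi|\le1-\mu$ throughout $|\zeta|\ge1$. In that region $|1+(\zeta-1)/b|\ge1$, because $b\le1$. Hence (5) has no solution there, and (1) is stable. ∎

### C. Networks that attain the bound

**Theorem 3.** *For every $K>\pi\sqrt2$ there is an $n_0(K)$ with the following property. For each $n\ge n_0(K)$ there is an $n$-agent network satisfying Assumption 1, with $c=1$, $\bar\lambda=n$ and $q_{\max}/q_{\min}\le n$, such that for every $\tau\ge1$ the recursion (1) is exponentially unstable when*
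$$\gamma\bar\lambda\tau=K/\sqrt{\ln n}.$$

It follows that the coefficient $1/(\pi\sqrt2)$ in (7) cannot be lowered, even if 25 is replaced by a larger constant.

The construction has a simple interpretation. Demand handed to a neighbor is absent from $\mathbf 1^T\mathbf x$ for $\tau$ samples. We arrange for an oscillating correction to travel through a sequence of layers as a weakly damped wave, for on the order of $\sqrt{\ln n}$ wavelengths. On one half of each wavelength we add links inside the layers, so that more of the demand is in transit there. The resulting changes in the imbalance add in phase and sustain the oscillation.

*Proof.* For $\nu\in(0,1)$ let $\kappa=(1+\nu)/(1-\nu)$. Since $\kappa\ln(1/\nu)\to2$ as $\nu\to1$, we can fix $\nu$ so that
$$F_0:=\frac{K\nu^2}{\pi\sqrt{\kappa\ln(1/\nu)}}>1.\tag{11}$$
All asymptotic notation below refers to $n\to\infty$ with $K$ and $\nu$ fixed. It is uniform over agents, layers and $\tau$.

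*a) The network.* Set
$$\eta=\frac K{\sqrt{\ln n}},\qquad N=\Big\lfloor\frac{\nu\ln n}{\ln(1/\nu)}\Big\rfloor,\qquad p=\Big\lfloor\frac n{N^3}\Big\rfloor,\qquad C=\frac np-N.$$
Then $\nu^{-N}\le n^\nu$, $C\sim N^3$, $pC\sim n$ and $\eta\sqrt N\to K\sqrt{\nu/\ln(1/\nu)}$. For $1\le\ell\le N$ let
$$\beta_\ell=\sqrt{\frac{\nu}{\kappa(N-\nu\ell)}},\qquad\varphi_\ell=\beta_1+\dots+\beta_\ell.$$
Each $\beta_\ell$ has order $N^{-1/2}$, and $\beta_{\ell+1}-\beta_\ell=O(N^{-3/2})$. Define
$$W_0=N,\qquad W_\ell=(1-\nu)\beta_\ell C\nu^{-\ell}N^2\ \ (1\le\ell<N),\qquad W_N=C\nu^{-N}N^2.$$
These numbers tend to infinity and are $O(N^5n^\nu)=o(p)$.

Split the agents into layers $\mathcal V_1,\dots,\mathcal V_N$ of size $p$ and a layer $\mathcal V_0$ of size $n-Np=Cp$. Add three kinds of edges.

1. Join each agent of $\mathcal V_0$ to one agent of $\mathcal V_1$, as evenly as possible. Each agent of $\mathcal V_1$ receives $C+O(1)$ such edges.
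2. For $1\le\ell<N$, label $\mathcal V_\ell$ and $\mathcal V_{\ell+1}$ by residues modulo $p$. Join agent $a$ of the former to agents $a+1,\dots,a+\lfloor C\nu^{-\ell}\rfloor$ of the latter.
3. Let $S=\{\ell:1\le\ell<N,\ \sin\varphi_\ell>0\}$. For $\ell\in S$, divide $\mathcal V_\ell$ into $\lceil p/(\nu W_\ell)\rceil$ groups whose sizes differ by at most one. Make each group a clique.

For large $n$ this graph is simple and connected. An agent of $\mathcal V_\ell$ has $o(W_\ell)$ edges of the first two kinds. The cliques in $\mathcal V_\ell$ have size $(\nu+o(1))W_\ell$. Hence
$$d_i=\big(\nu\,1_{\{\ell\in S\}}+o(1)\big)W_\ell\qquad(i\in\mathcal V_\ell).\tag{12}$$
Take $c=1$ and
$$q_i=\frac n{W_\ell-\eta d_i}=(1+o(1))\frac n{W_\ell}\qquad(i\in\mathcal V_\ell).$$
For large $n$, these curvatures are positive and $q_{\max}/q_{\min}\le n$.

The Laplacian of a clique has norm equal to the size of the clique. The disjoint cliques therefore contribute at most $(\nu+o(1))n$ to the norm of $Q^{1/2}LQ^{1/2}$. The other edges contribute $o(n)$, since any Laplacian is at most twice its degree matrix. By (2), $\bar\lambda=n$ for large $n$.

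The step size in the theorem is thus $\gamma=\eta/(\tau n)$. This gives
$$b=\eta/\tau,\qquad m_i=(W_\ell-\eta d_i)/b,\qquad\alpha\le b<1.$$

*b) Reduction to an approximate solution.* Let $z$ range over a compact subset of $\{\operatorname{Re}z>0\}$. The estimates below are uniform on that subset. Put
$$s=\mathrm j+z/\sqrt N,\qquad\sigma=s/N^2,\qquad\zeta=1+b\sigma.$$
Then $|\zeta|>1$. Since $b\tau=\eta$, we have $\zeta^{\pm\tau}=1\pm\eta\sigma+O(\eta^2|\sigma|^2)$. Substitution in (6) gives
$$\xi_i=\sigma W_\ell\big(1+O(N^{-2})\big)\qquad(i\in\mathcal V_\ell).\tag{13}$$

Because $a_i\le b$, each factor in parentheses in (4) is at least $\operatorname{Re}\sigma$. Also, $|1-\zeta^{-\tau}|/\operatorname{Re}\sigma=O(\eta\sqrt N)=O(1)$. For any vector $\hat{\mathbf y}$, applying (4) to $\hat{\mathbf y}-Z^{-1}\mathbf 1$ therefore gives
$$\Phi(\zeta)=\frac{1-\zeta^{-\tau}}n\,\mathbf d^T\hat{\mathbf y}+O\Big(\frac1n\big\|(L+\Xi)\hat{\mathbf y}-\zeta^\tau\mathbf 1\big\|_1\Big).\tag{14}$$
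Let $\mathbf 1_{\mathcal V_0}$ be the indicator vector of $\mathcal V_0$. Since $\zeta^\tau\to1$ and $|\mathcal V_0|/n\to1$, the error term is $o(1)$ provided that
$$\|(L+\Xi)\hat{\mathbf y}-\mathbf 1_{\mathcal V_0}\|_1=o(n).\tag{15}$$

*c) The approximate solution.* Let
$$\vartheta_\ell=s\beta_\ell+\tfrac12\kappa\beta_\ell^2,\qquad u_0=1,\qquad u_\ell=e^{-\vartheta_1-\dots-\vartheta_\ell}.$$
Then $|u_\ell|\le1$. Give $\hat{\mathbf y}$ the constant value
$$Y_\ell=\frac{\nu^\ell u_\ell}{1-\nu}+Y_*$$
on $\mathcal V_\ell$, where $Y_*$ is chosen so that
$$sY_N=\nu(Y_{N-1}-Y_N).\tag{16}$$
The right side of (16) does not involve $Y_*$ and is $O(\nu^N)$. Hence $Y_*=O(\nu^N)$ and $Y_\ell=O(\nu^\ell)$.

Consider $i\in\mathcal V_\ell$ with $1\le\ell<N$. Clique edges contribute nothing to $(L\hat{\mathbf y})_i$. Rounding the numbers of other edges causes an error $O(1)=O(CN^{-3})$. Thus
$$\begin{aligned}(L\hat{\mathbf y})_i&=C\nu^{-(\ell-1)}(Y_\ell-Y_{\ell-1})+C\nu^{-\ell}(Y_\ell-Y_{\ell+1})+O(1)\\&=\frac{Cu_\ell}{1-\nu}\Big[(1-e^{\vartheta_\ell})+\nu(1-e^{-\vartheta_{\ell+1}})\Big]+O(1)\\&=-Cu_\ell\big(\vartheta_\ell+\tfrac12\kappa\vartheta_\ell^2\big)+O(CN^{-3/2})\\&=-Cs\beta_\ell u_\ell+O(CN^{-3/2}).\end{aligned}$$
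The last line uses $\vartheta_\ell^2=-\beta_\ell^2+O(N^{-3/2})$. On the other hand,
$$\sigma W_\ell Y_\ell=Cs\beta_\ell u_\ell+O(CN^{-1/2}\nu^{N-\ell}).\tag{17}$$
By (13), the main terms cancel in $((L+\Xi)\hat{\mathbf y})_i$. The total contribution of these layers to the norm in (15) is
$$O\Big(pC\sum_{\ell=1}^{N-1}\big(N^{-3/2}+N^{-1/2}\nu^{N-\ell}\big)\Big)=O(nN^{-1/2}).$$

On $\mathcal V_N$, equations (13) and (16) make each entry of $(L+\Xi)\hat{\mathbf y}$ equal to $O(CN^{-2})$, for a total of $O(nN^{-2})$. On $\mathcal V_0$, each entry is
$$Y_0-Y_1+O(N^{-1})=\frac{1-\nu u_1}{1-\nu}+O(N^{-1})=1+O(N^{-1/2}).$$
This proves (15).

*d) The limiting characteristic equation.* In (14), $1-\zeta^{-\tau}=(1+o(1))\eta\sigma$. The layers $\mathcal V_0$ and $\mathcal V_N$ contribute $O(\eta)=o(1)$ to the main term. For the other layers we use (12), (17) and $\eta\sum_\ell\beta_\ell=O(1)$, obtaining
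$$\Phi(\zeta)=\eta\nu\sum_{\ell\in S}\mathrm j\beta_\ell u_\ell+o(1).$$
Comparison with an integral gives $\frac\kappa2(\beta_1^2+\dots+\beta_\ell^2)=-\frac12\ln(1-\nu\ell/N)+O(1/N)$. Therefore
$$\beta_\ell u_\ell=\sqrt{\frac\nu{\kappa N}}\;e^{-\mathrm j\varphi_\ell}\,e^{-z\varphi_\ell/\sqrt N}\,\big(1+O(1/N)\big).$$
Let $H(\varphi)=\mathrm je^{-\mathrm j\varphi}\,1_{\{\sin\varphi>0\}}$, whose mean over a period is $1/\pi$. Since $\eta\nu\sqrt{\nu N/\kappa}\to\pi F_0$,
$$\Phi(\zeta)=\frac{\pi F_0}{N}\sum_{\ell=1}^{N-1}H(\varphi_\ell)\,e^{-z\varphi_\ell/\sqrt N}+o(1).$$

Group the indices into blocks according to the value of $\lfloor\varphi_\ell/(2\pi)\rfloor$. Every block but the last has on the order of $\sqrt N$ indices. Within a block, both $\beta_\ell$ and $e^{-z\varphi_\ell/\sqrt N}$ vary by a factor $1+O(N^{-1/2})$. The average of $H(\varphi_\ell)$ over such a block is thus a Riemann sum equal to $1/\pi+o(1)$. The last block contributes $O(N^{-1/2})$. Moreover,
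$$\frac{\varphi_\ell}{\sqrt N}=J(\ell/N)+O(1/N),\qquad J(t):=\int_0^t\sqrt{\frac{\nu}{\kappa(1-\nu t')}}\,dt'.$$
It follows that, locally uniformly on $\operatorname{Re}z>0$,
$$\Phi(\zeta)-1-\frac{\zeta-1}b\ \longrightarrow\ F(z):=F_0\int_0^1e^{-zJ(t)}\,dt-1.\tag{18}$$

By (11), $F(0)>0$, while $F(z)\to-1$ as $z\to+\infty$ along the real axis. So the nonconstant entire function $F$ has a zero $z_0>0$. By Lemma 1, the left side of (18) is holomorphic in $z$ on the right half-plane.

Take any sequence of delays $\tau_n\ge1$. Hurwitz's theorem gives a zero of the left side of (18) near $z_0$ for all large $n$. By (5), this zero yields a characteristic root with $|\zeta|>1$. Since the sequence $\tau_n$ was arbitrary, $n_0$ can be chosen independently of $\tau$. ∎

### D. Dead bands, saturation and time stamps

The examples also apply to the projected algorithm with the dead-band disutilities of [3], which are quadratic outside the dead band. Suppose the optimum is interior to the demand limits and lies strictly outside every dead band. The noiseless update is then affine near the optimum, with the same characteristic roots as (1). Theorem 3 makes that optimum Lyapunov unstable. Theorem 2 gives local, though not necessarily global, stability.

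The loss of margin is specific to using a current local gradient. Suppose each agent instead delays its own gradient by $\tau$, as in the pairing scheme of [9]. The mean imbalance is then multiplied by $1-b$ at each step. The other modes obey $e[k+1]=e[k]-\gamma\lambda e[k-\tau]$, where $\lambda$ is a nonzero eigenvalue of $cLQ$. This recursion is stable exactly when $0<\gamma\lambda<2\sin\frac{\pi}{4\tau+2}$ [12]. Hence $\gamma\bar\lambda<2\sin\frac{\pi}{4\tau+2}$ suffices for that variant, for every $n$.

## IV. LARGE DELAYS ON A FIXED NETWORK

The networks of Theorem 3 are extremely large. The next result shows that delay also destabilizes small networks.

**Proposition 1.** *Let Assumption 1 hold.*

1. *If all $q_i$ are equal and $\gamma\bar\lambda<1/2$, then (1) is stable for every $\tau$.*
2. *Suppose $\mathcal G$ is bipartite, with classes $\mathcal V_+$ and $\mathcal V_-$ such that*
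$$|\mathcal V_+|>|\mathcal V_-|\qquad\text{and}\qquad\sum_{i\in\mathcal V_+}\frac1{q_i}<\sum_{i\in\mathcal V_-}\frac1{q_i}.\tag{19}$$
*Then, for every $c,\gamma>0$, the recursion (1) is exponentially unstable for all sufficiently large $\tau$.*

The first part is a standard quadratic-form argument, included for contrast with the second.

*Proof.* 1) Let $Q=qI$, and suppose $P(\zeta)\mathbf x=0$ with $\|\mathbf x\|_2=1$ and $|\zeta|\ge1$. Then $\zeta-1+p_1=p_2\zeta^{-\tau}$, where
$$p_1=\gamma cq\,\mathbf x^*D\mathbf x+\gamma|\mathbf 1^T\mathbf x|^2,\qquad p_2=\gamma cq\,\mathbf x^*A\mathbf x.$$
We have $|p_2|\le p_1\le\alpha+b<1$. Thus $|\zeta-(1-p_1)|\le p_1$, which forces $\zeta=1$. That point is not a root.

2) Let $E(\zeta,t)=\det\big((\zeta-1)M+D-tA+\gamma\mathbf 1\mathbf m^T\big)$. The characteristic equation is $E(\zeta,\zeta^{-\tau})=0$. For $-1<t<1$, the matrix $D-tA$ is positive definite, and
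$$E(1,t)=\det(D-tA)\,\big(1+\gamma\,\mathbf m^T(D-tA)^{-1}\mathbf 1\big).$$
The second factor is positive at $t=0$.

Let $\mathbf e$ equal $\pm1$ on $\mathcal V_\pm$. Since $\mathcal G$ is connected and bipartite, $-1$ is a simple eigenvalue of $D^{-1/2}AD^{-1/2}$, with eigenvector $D^{1/2}\mathbf e$. Hence
$$(1+t)(D-tA)^{-1}\to\frac{\mathbf e\mathbf e^T}{n\bar d}\qquad\text{as }t\downarrow-1.$$
By (19), $(\mathbf m^T\mathbf e)(\mathbf e^T\mathbf 1)<0$, so the second factor tends to $-\infty$. Thus $E(1,t_0)=0$ for some $t_0\in(-1,0)$.

As $\tau\to\infty$, the entire functions $E(e^{z/\tau},e^{-z})$ converge locally uniformly to $E(1,e^{-z})$. This limit is not identically zero, and it vanishes at $z=\ln(1/|t_0|)+\mathrm j\pi$. For all large $\tau$, Hurwitz's theorem gives a zero with $\operatorname{Re}z>0$. Then $\zeta=e^{z/\tau}$ is a characteristic root outside the unit circle. ∎

Consider a line with an odd number $n\ge3$ of agents. Give the even-numbered agents curvature $1$ and the odd-numbered agents curvature $1+\varepsilon$. Condition (19) holds as soon as $\varepsilon>2/(n-1)$. Hence the equality of curvatures in part 1 cannot be relaxed to any fixed bound $q_{\max}/q_{\min}\le1+\varepsilon$, however small the step size.

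The nominal communication graph in [3] is a line of 19 agents. Outside the dead bands, the values $1/q_i$ used there are drawn uniformly from $[0.05,0.15]$. Condition (19) holds, for example, when $1/q_i=0.085$ at the ten odd-numbered agents and $1/q_i=0.1$ at the nine others. For independent draws, it holds with the probability that a sum of 19 independent uniform variables on $[0,1]$ is below $8.5$. A normal approximation puts this at about one in five. Proposition 1 does not bound the delay required, so it does not conflict with the simulations in [3], whose delays were at most one second.

## V. CONCLUSION

We determined how far the step-size bound for DGP-C extends to delayed neighbor gradients, for quadratic disutilities without saturation. The worst-case threshold for $\gamma\bar\lambda\tau$ is asymptotic to $\pi\sqrt2/\sqrt{\ln n}$, so no positive threshold works for all networks. The decay is slow, however, and Theorem 2 guarantees a margin that changes little over networks of practical size. Delay-independent stability holds for equal curvatures and small steps, but it can fail under arbitrarily small heterogeneity.

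The analysis uses one constant delay on all links and, like that of [3], omits the dynamics of the grid. The unstable examples remain valid for any class of link-dependent or time-varying delays that includes this case. We have not determined whether such delays reduce the margin further, or what margin ensures global convergence with dead bands and saturation.
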